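# Multilevel Kernel Operator Learning via Elementary Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Lu, Blanchet and Ying (2022) studied how fast a linear operator between two Sobolev reproducing kernel Hilbert spaces can be learned from $N$ noisy samples. They proved a lower bound, and an upper bound for an estimator built, for generic parameters, from $O(\log\log N)$ ridge regressions. We give short, self-contained proofs of both bounds in every parameter regime. A resampled product of contractions replaces the operator Bernstein inequality, and one exponential moment controls the whole stochastic error. The levels come from rounding one explicit formula. A Gaussian prior replaces Fano's inequality and the packing argument. In the upper bound, the factor $\tau^2\log^2N$ improves to $\tau$.

## 1 Introduction

Learning a linear map between function spaces involves two kinds of ill-posedness. High input frequencies are weakly excited by the data, and high output frequencies are amplified by the loss. Jin, Lu, Blanchet and Ying [7] showed that the harder of the two sets the learning rate. Their main theorem says that a multilevel ridge estimator satisfies

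$$
\|\hat{\mathcal A}_{\tt ml}-\mathcal A_0\|_{\beta',\gamma'}^2\lesssim \tau^2\Big(\frac{N}{\log N}\Big)^{-\eta}\log^2N,\qquad 
\eta=\min\Big\{\frac{\beta-\beta'}{\max\{\alpha,\beta+p\}},\frac{\gamma'-\gamma}{1-\gamma}\Big\},\tag{1}
$$

with probability at least $1-e^{-\tau}$. It uses $O(\log\log N)$ levels when the two exponents differ and $O(\log N)$ levels when they agree. Their lower bound matches the exponent $\eta$ when $\alpha\le\beta$.

The proof in [7] applies an operator Bernstein inequality at each regularization strength. It then splits the variance into two terms and verifies Bernstein's moment condition for each. The regime $\alpha>\beta+p$ and the case of equal exponents are treated separately.

In this paper, one inequality bounds the error for every shape of regularization, and (1) follows by substitution. No concentration or information-theoretic theorem is quoted. The probabilistic inequalities we use are those of Markov and Jensen.

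### 1.1 Related Work

**Learning linear operators.** The model, the rates, the multilevel estimator and the bias and variance contours are due to [7]. So is the idea of stacking the rows of the error in a product Hilbert space. We know of no other proof of (1). Chen and Sanz-Alonso [2] study operator-norm loss with Gaussian inputs. Their local bias–variance boundary is an analogue of the profile that we round in Section 5.

**Kernel ridge regression.** Our comparison of empirical and population ridge solutions is the standard one [1, 3]. Li, Meunier, Mollenhauer and Gretton [8] extend it to vector-valued outputs with an unweighted output norm. Their lower bound, like ours, reduces to one output direction. Gaussian priors are a classical tool for regression lower bounds; see, for example, [10]. Mourtada and Rosasco [11] avoid matrix concentration by exchangeability. They bound the expected prediction risk for penalties $\lambda\gtrsim1/N$, whereas (1) requires deviation bounds and penalties down to about $N^{-1/\alpha}$.

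**Sample covariances and random products.** The statement of our Lemma 1 is of a known kind, usually obtained from matrix Chernoff or Bernstein inequalities [9, 16]. That a lower tail bound suffices for least squares is also known [12]. Our proof uses the one-step contraction estimate of the randomized Kaczmarz method [15]. Related products occur in the golfing scheme [5] and in [6]. We have not seen this estimate combined with bootstrap resampling [4] to prove a covariance bound. Lemma 2 is a simple form of the hyperbolic cosine method of Pinelis and Sakhanenko [13, 14].

### 1.2 Contribution

- We prove both branches of the lower bound with one Gaussian posterior calculation (Theorem 1).
- We bound the error of any regularization shape by one inequality (Theorem 2). Its proof needs no union bound over rows or levels, and does not distinguish $\alpha\le\beta+p$ from $\alpha>\beta+p$.
- We construct the levels by one rule, whether or not the exponents agree, and obtain (1) with $\tau$ in place of $\tau^2\log^2N$ (Theorem 3).

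## 2 Problem Formulation

### 2.1 Preliminary

Let $P_K$ and $Q_L$ be distributions on separable real Hilbert spaces $\mathcal H_K$ and $\mathcal H_L$. Write their covariance operators as

$$
\mathcal C=\mathbb E_{P_K}u\otimes u=\sum_i\mu_i\,\phi_i\otimes\phi_i,\qquad \mathcal C_{Q_L}=\sum_j\rho_j\,\psi_j\otimes\psi_j,
$$

with positive nonincreasing eigenvalues and orthonormal bases $(\phi_i)$, $(\psi_j)$. The learner knows $Q_L$ but not $P_K$.

A possibly unbounded operator $\mathcal A$ is identified with its rows $a_j=(\langle\psi_j,\mathcal A\phi_i\rangle)_{i\ge1}$. Define

$$
\|a\|_s^2=\sum_i\mu_i^{1-s}a(i)^2,\qquad 
\|\mathcal A\|_{s,t}^2=\big\|\mathcal C_{Q_L}^{-\frac{1-t}2}\mathcal A\,\mathcal C^{\frac{1-s}2}\big\|_{\rm HS}^2=\sum_j\rho_j^{t-1}\|a_j\|_s^2 .
$$

If $\|a\|_0<\infty$, the series $\langle a,u\rangle=\sum_ia(i)\langle\phi_i,u\rangle$ converges in $L^2(P_K)$, and $\mathbb E\langle a,u\rangle^2=\|a\|_0^2$.

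### 2.2 Model and Assumptions

We observe $N\ge3$ independent copies $(u_k,v_k)$ of

$$
v=\mathcal A_0u+\varepsilon,\qquad u\sim P_K,\qquad\mathbb E[\varepsilon\mid u]=0.
$$

Fix $0\le\beta'<\beta<1$ and $0\le\gamma<\gamma'<1$. The assumptions are those of [7], except that $\alpha$ need not be minimal.

**Assumption 1 (Capacity).** $\mu_i\asymp i^{-1/p}$ and $\rho_j\asymp j^{-1/q}$, where $p,q\in(0,1)$.

**Assumption 2 (Input embedding).** $\|\mathcal C^{-(1-\alpha)/2}u\|\le A_1$ almost surely, where $\alpha\in(0,1)$.

**Assumption 3 (Bounded output).** $\|\mathcal A_0u\|\le A_2$ almost surely.

**Assumption 4 (Moments).** There is an operator $V$ with $\operatorname{tr}V\le\sigma^2$ such that $\mathbb E[(\varepsilon\otimes\varepsilon)^k\mid u]\preceq\frac12(2k)!R^{2k-2}V$ for all $k\ge2$.

**Assumption 5 (Source).** $\|\mathcal A_0\|_{\beta,\gamma}\le B$.

All constants in the assumptions are positive. Implied constants depend only on them, on the exponents, and on the tuning constant $c_0$ below. They never depend on $N$ or $\tau$.

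We write $\hat{\mathbb E}$ for the sample average and set $\hat{\mathcal C}=\hat{\mathbb E}\,u\otimes u$, $\mathcal C_\lambda=\mathcal C+\lambda I$ and $\hat{\mathcal C}_\lambda=\hat{\mathcal C}+\lambda I$. Finally, let

$$
D=\max\{\alpha,\beta+p\},\qquad\eta_K=\frac{\beta-\beta'}D,\qquad\eta_L=\frac{\gamma'-\gamma}{1-\gamma},\qquad\eta=\min\{\eta_K,\eta_L\}.
$$

Both $\eta_K$ and $\eta_L$ lie in $(0,1)$.

## 3 Information Theoretic Lower Bound

We begin with the lower bound, which is Theorem 1 of [7]. It is proved in Appendix A.

**Theorem 1.** *Let $P_K$ and $Q_L$ satisfy Assumptions 1 and 2. For every estimator $\hat{\mathcal A}$ there is a model with input law $P_K$, satisfying Assumptions 3–5, under which*

$$
\|\hat{\mathcal A}-\mathcal A_0\|_{\beta',\gamma'}^2\gtrsim N^{-\min\left\{\frac{\max\{\alpha,\beta\}-\beta'}{\max\{\alpha,\beta\}+p},\ \frac{\gamma'-\gamma}{1-\gamma}\right\}}
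$$

*with probability at least $0.99$.*

**Remark 1.** Rank-one operators account for both rates. The input rate comes from many entries of the first row. The output rate comes from a single entry of a distant row.

## 4 On the Shape of Regularization

### 4.1 One Bound for Every Shape

A *shape* is a deterministic cutoff $J\ge1$ together with penalties $\lambda_1,\dots,\lambda_J>0$. Its estimator is

$$
\hat{\mathcal A}=\sum_{j\le J}(\psi_j\otimes\psi_j)\,\hat{\mathbb E}[v\otimes u]\,\hat{\mathcal C}_{\lambda_j}^{-1}.\tag{2}
$$

We attach two numbers to a shape:

$$
\mathsf{bias}=\max_{j\le J}\rho_j^{\gamma'-\gamma}\lambda_j^{\beta-\beta'},\qquad
\mathsf{var}=\max_{j\le J}\rho_j^{\gamma'-1}\lambda_j^{-\beta'-p}.
$$

Fix $c_0\ge(28A_1^2)^{1/\alpha}$. For $1\le\tau\le N$, put

$$
M=\frac N{\max\{\tau,\log N\}}\ge1,\qquad\lambda_*=c_0M^{-1/\alpha}.
$$

**Theorem 2.** *Let Assumptions 1–5 hold, let $1\le\tau\le N$, and suppose that $\lambda_j\ge\lambda_*$ for all $j\le J$. With probability at least $1-e^{-\tau}$,*

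$$
\|\hat{\mathcal A}-\mathcal A_0\|_{\beta',\gamma'}^2\lesssim\rho_{J+1}^{\gamma'-\gamma}+\mathsf{bias}+\frac{\tau\log N}N\,\mathsf{var}.
$$

The proof is in Appendix B.

### 4.2 Regularization Between the Contours

Theorem 2 also gives the two contour results of [7, Theorems 2 and 3]. The corresponding penalties are

$$
\nu_j^{\tt var}=\big(j^{\frac{1-\gamma'}q}N^{\eta-1}\big)^{\frac1{\beta'+p}},\qquad
\nu_j^{\tt bias}=\big(j^{\frac{\gamma'-\gamma}q}N^{-\eta}\big)^{\frac1{\beta-\beta'}}.
$$

As functions of a real variable $j$, they reach $1$ at $y_{\tt var}=N^{q(1-\eta)/(1-\gamma')}$ and $y_{\tt bias}=N^{q\eta/(\gamma'-\gamma)}$ respectively.

Since $\eta\le\eta_L$, we have $y_{\tt bias}\le y_{\tt var}$, so $\nu_j^{\tt var}\le\nu_j^{\tt bias}$ at $j=y_{\tt var}$. The same holds at $j=1$, because $\eta(\beta+p)\le\beta-\beta'$. Both sides are power functions of $j$, so the inequality holds throughout $[1,y_{\tt var}]$.

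**Corollary 1.** *Let Assumptions 1–5 hold and let $1\le\tau\le N$. Take $\lfloor y_{\tt bias}\rfloor\le J\le y_{\tt var}$ and $\lambda_j=\max\{\nu_j,\lambda_*\}$, with any $\nu_j\in[\nu_j^{\tt var},\nu_j^{\tt bias}]$. Then $\|\hat{\mathcal A}-\mathcal A_0\|_{\beta',\gamma'}^2\lesssim\tau N^{-\eta}\log N$ with probability at least $1-e^{-\tau}$.*

*Proof.* We have $\rho_{J+1}^{\gamma'-\gamma}\lesssim N^{-\eta}$ and $\mathsf{var}\lesssim N^{1-\eta}$. Also $\mathsf{bias}\lesssim N^{-\eta}+\lambda_*^{\beta-\beta'}\lesssim M^{-\eta}\le\tau N^{-\eta}\log N$. Apply Theorem 2. ∎

## 5 Multilevel Kernel Operator Learning

An *$L$-level estimator* is an estimator (2) whose penalty is constant on each of $L$ consecutive blocks of rows:

$$
\hat{\mathcal A}_{\tt ml}=\sum_{l=1}^L\Big(\sum_{y_{l-1}\le j<y_l}\psi_j\otimes\psi_j\Big)\hat{\mathbb E}[v\otimes u]\,\big(\hat{\mathcal C}+\lambda^{(l)}I\big)^{-1}.
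$$

It requires $L$ ridge regressions.

By Assumption 5, row $j$ has squared size at most of order $j^{-(1-\gamma)/q}$. We therefore tune it as a scalar regression with $Mj^{-(1-\gamma)/q}$ samples, and discard it when this number is below one. On a logarithmic scale, set

$$
m=\log M,\qquad J=\lfloor M^{q/(1-\gamma)}\rfloor,\qquad x_j=m-\frac{1-\gamma}q\log j\in[0,m]\quad(j\le J).
$$

The scalar tuning would be $c_0e^{-x_j/D}$. To obtain few levels we round $x_j$, finely near the end of $[0,m]$ that determines the rate and coarsely away from it. Let

$$
\Delta=|\eta_K-\eta_L|,\qquad t_0=0,\qquad t_{k+1}=(1+\Delta)t_k+1,\qquad
d(x)=\begin{cases}x,&\eta_K\ge\eta_L,\\ m-x,&\eta_K<\eta_L.\end{cases}
$$

Define $\tilde x_j\in[0,m]$ by requiring $d(\tilde x_j)$ to be the largest $t_k$ not exceeding $d(x_j)$, and set

$$
\lambda_j=c_0e^{-\tilde x_j/D}.\tag{3}
$$

For $\tau>N$ we use the zero estimator, which has no levels. The next theorem, proved in Appendix C, gives the main result of [7] (Theorem 4 there).

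**Theorem 3.** *Let Assumptions 1–5 hold and let $\tau\ge1$. The estimator just defined has $O(\log\log N)$ levels if $\eta_K\ne\eta_L$, and $O(\log N)$ levels otherwise. With probability at least $1-e^{-\tau}$,*

$$
\|\hat{\mathcal A}_{\tt ml}-\mathcal A_0\|_{\beta',\gamma'}^2\lesssim\tau\Big(\frac N{\log N}\Big)^{-\min\left\{\frac{\beta-\beta'}{\max\{\alpha,\beta+p\}},\ \frac{\gamma'-\gamma}{1-\gamma}\right\}}.
$$

**Remark 2 (The confidence parameter).** For $\tau\le\log N$ the estimator does not depend on $\tau$, and $\lambda_*$ is the floor $c_0(N/\log N)^{-1/\alpha}$ of [7]. For larger $\tau$ the floor rises. The theorems of [7] leave the range of $\tau$ implicit, but their concentration results require $\tau\ge1$ and $N\gtrsim\tau\lambda^{-\alpha}$, so the same dependence is present there. Appendix D.2 shows that some dependence on $\tau$ is unavoidable in general.

## 6 Conclusion and Discussion

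The rates of [7] follow from a lower bound on one regularized sample covariance, an exponential moment of one random vector, and a rounding rule. The number of levels is the length of a grid with growth ratio $1+|\eta_K-\eta_L|$. This explains why $\log\log N$ becomes $\log N$ when the exponents meet. As in [7], the upper and lower exponents agree for $\alpha\le\beta$ and may differ for $\alpha>\beta$. We have not tried to close that gap.

## Appendix A. Proof of the Lower Bound

**The models.** Fix integers $d,j\ge1$ and a constant $0<\omega\le\min\{\sigma,R\}$. The vector $\xi(u)=(\mu_i^{-1/2}\langle\phi_i,u\rangle)_{d<i\le2d}$ satisfies $\mathbb E\,\xi\xi^\top=I_d$. For $\theta\in\mathbb R^d$, let

$$
\mathcal A_\theta u=\frac\omega{\sqrt N}\langle\theta,\xi(u)\rangle\psi_j,\qquad\varepsilon=\omega g\psi_j,
$$

where $g$ is standard normal and independent of $u$. Assumption 4 holds with $V=\omega^2\psi_j\otimes\psi_j$. By Assumption 1,

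$$
\|\mathcal A_\theta\|_{s,t}^2\asymp\frac{\omega^2}N\,d^{s/p}j^{(1-t)/q}|\theta|^2\qquad(s,t\in[0,1]).\tag{4}
$$

Given an estimator $\hat{\mathcal A}$, keep only its entries in row $j$ and columns $d<i\le2d$. The result has the form $\mathcal A_{\hat\theta}$, and $\|\hat{\mathcal A}-\mathcal A_\theta\|_{\beta',\gamma'}\ge\|\mathcal A_{\hat\theta-\theta}\|_{\beta',\gamma'}$.

**The posterior is spread out.** Draw $\theta\sim\mathcal N(0,I_d)$. Given the data, $\theta$ is Gaussian with precision matrix $I+G$, where $G=\hat{\mathbb E}\,\xi\xi^\top$. By Markov's inequality, each of the events $\operatorname{tr}G\le400d$ and $|\theta|^2\le400d$ fails with probability at most $1/400$.

On the first event, the AM–GM inequality gives $\det(I+G)\le401^d$, so the posterior density is at most $(401/2\pi)^{d/2}$. Hence

$$
\mathbb P\big(|\theta-\hat\theta|^2\le\delta d\mid\text{data}\big)
\le\Big(\frac{401}{2\pi}\Big)^{d/2}\int_{\mathbb R^d}e^{\frac d2-\frac{|x|^2}{2\delta}}\,dx=(401e\delta)^{d/2}\le\frac1{400}
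$$

for a small absolute constant $\delta>0$. Thus $|\theta|^2\le400d$ and $|\theta-\hat\theta|^2>\delta d$ hold together with probability at least $1-3/400$. By Fubini's theorem, there is a fixed $\theta$ with $|\theta|^2\le400d$ under which $|\theta-\hat\theta|^2>\delta d$ with probability at least $0.99$. On that event, (4) gives

$$
\|\hat{\mathcal A}-\mathcal A_\theta\|_{\beta',\gamma'}^2\gtrsim\frac{\omega^2}N\,d^{(\beta'+p)/p}j^{(1-\gamma')/q}.\tag{5}
$$

**Choice of $d$ and $j$.** Put $\bar\beta=\max\{\alpha,\beta\}$. Assumption 2 gives $\|\mathcal A_\theta u\|\le A_1\|\mathcal A_\theta\|_{\alpha,1}$. By (4), both $\|\mathcal A_\theta u\|^2$ and $\|\mathcal A_\theta\|_{\beta,\gamma}^2$ are therefore $\lesssim\omega^2N^{-1}d^{(\bar\beta+p)/p}j^{(1-\gamma)/q}$. This is $\lesssim\omega^2$ for each of the choices

$$
(d,j)=\big(\lceil N^{p/(\bar\beta+p)}\rceil,\,1\big),\qquad(d,j)=\big(1,\,\lceil N^{q/(1-\gamma)}\rceil\big).
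$$

So Assumptions 3 and 5 hold when the constant $\omega$ is small enough. For these choices the right side of (5) has order $N^{-(\bar\beta-\beta')/(\bar\beta+p)}$ and $N^{-\eta_L}$ respectively. Taking the larger proves Theorem 1. ∎

## Appendix B. Proof of the Upper Bound

We prove Theorem 2 using Lemmas 1 and 2, which are proved in Appendix D.1. Let $a_j$ be the rows of $\mathcal A_0$, and set

$$
n=\frac N\tau,\qquad\mathcal E=\mathsf{bias}+\frac{\log N}n\mathsf{var},\qquad w_j=\rho_j^{\gamma'-1}\lambda_j^{-\beta'},\qquad\kappa=A_1^2\lambda_*^{-\alpha}\le\frac M{28}\le n.
$$

We repeatedly use the inequality $\mu^{1-s}\lambda^s\le\mu+\lambda$ for $s\in[0,1]$. With Assumption 2, it gives $\|\mathcal C_\lambda^{-1/2}u\|^2\le\kappa$ almost surely for all $\lambda\ge\lambda_*$. Assumption 5 gives

$$
\sum_{j\le J}w_j\lambda_j^\beta\|a_j\|_\beta^2\le B^2\,\mathsf{bias}.\tag{6}
$$

### B.1 Bias

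Let $\bar{\mathcal A}$ have rows $\bar a_j=\mathcal C\mathcal C_{\lambda_j}^{-1}a_j$ for $j\le J$, and zero rows otherwise. The inequalities $(\frac\lambda{\mu+\lambda})^2\le(\lambda/\mu)^t$ and $(\frac\mu{\mu+\lambda})^2\le(\mu/\lambda)^t$ hold for $t\in[0,1]$. Applied to each coordinate, they give

$$
\|a_j-\bar a_j\|_s^2\le\lambda_j^{\beta-s}\|a_j\|_\beta^2\quad(0\le s\le\beta),\qquad
\|\bar a_j\|_s^2\le\lambda_j^{\beta-s}\|a_j\|_\beta^2\quad(\beta\le s\le1).\tag{7}
$$

In particular $\bar a_j\in\mathcal H_K$. Taking $s=\beta'$ and using (6) for the rows $j\le J$, and Assumption 5 for the others, we get

$$
\|\bar{\mathcal A}-\mathcal A_0\|_{\beta',\gamma'}^2\le B^2\big(\mathsf{bias}+\mu_1^{\beta-\beta'}\rho_{J+1}^{\gamma'-\gamma}\big).\tag{8}
$$

The residuals $r_j(u)=\langle a_j-\bar a_j,u\rangle$ satisfy

$$
\mathbb E\,r_j^2\le\lambda_j^\beta\|a_j\|_\beta^2,\qquad
r_j(u)^2\le2\langle a_j,u\rangle^2+2\kappa\lambda_j^\beta\|a_j\|_\beta^2\quad\text{a.s.}\tag{9}
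$$

The first bound is (7) with $s=0$. For the second, apply $|\langle f,u\rangle|\le A_1\|f\|_\alpha$ and (7) with $s=\alpha$. Take $f=a_j-\bar a_j$ if $\alpha\le\beta$, and $f=\bar a_j$ otherwise.

### B.2 Variance

**Reduction to one random vector.** By Lemma 1, the inequality $\mathcal C_{\lambda_*}\preceq8\hat{\mathcal C}_{\lambda_*}$ fails with probability at most

$$
2\kappa e^{-N/(14\kappa)}\le\tfrac N{14}e^{-2\max\{\tau,\log N\}}\le\tfrac12e^{-\tau}.
$$

When it holds, adding $(\lambda-\lambda_*)I\preceq8(\lambda-\lambda_*)I$ gives $\mathcal C_\lambda\preceq8\hat{\mathcal C}_\lambda$ for every $\lambda\ge\lambda_*$. Equivalently, $\|\mathcal C_\lambda^{1/2}\hat{\mathcal C}_\lambda^{-1}\mathcal C_\lambda^{1/2}\|\le8$.

Put $e_j=\langle v,\psi_j\rangle-\langle\bar a_j,u\rangle=\langle\varepsilon,\psi_j\rangle+r_j(u)$. Then $\mathbb E[e_ju]=\mathcal C(a_j-\bar a_j)=\lambda_j\bar a_j$. The rows $\hat a_j$ of (2) therefore satisfy

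$$
\hat{\mathcal C}_{\lambda_j}(\hat a_j-\bar a_j)=\hat{\mathbb E}[e_ju]-\lambda_j\bar a_j=(\hat{\mathbb E}-\mathbb E)[e_ju].
$$

Since $\|f\|_{\beta'}^2\le\lambda^{-\beta'}\|\mathcal C_\lambda^{1/2}f\|^2$, on the event above we obtain

$$
\|\hat{\mathcal A}-\bar{\mathcal A}\|_{\beta',\gamma'}\le8\,\|(\hat{\mathbb E}-\mathbb E)Z\|,\qquad
Z=\big(\sqrt{w_j}\,e_j\,\mathcal C_{\lambda_j}^{-1/2}u\big)_{j\le J}\in\mathcal H_K^J.\tag{10}
$$

**The size of $Z$.** Let $\ell_j(u)=\|\mathcal C_{\lambda_j}^{-1/2}u\|^2\le\kappa$ and $h(u)=\langle u,\mathcal C_{\lambda_*}^{p-1}u\rangle$. We have $w_j\le\mathsf{var}\cdot\lambda_j^p$ and $\lambda_j^p/(\mu+\lambda_j)\le(\mu+\lambda_*)^{p-1}$. Hence $w_j\ell_j\le\mathsf{var}\cdot h$ for all $j\le J$. By the triangle inequality,

$$
\|Z\|\le\sqrt{W(u)}\,(1+\|\varepsilon\|),\qquad W=\mathsf{var}\cdot h+\sum_{j\le J}w_j\ell_jr_j^2.
$$

The function $h$ satisfies $h\le(\mu_1+c_0)^p\kappa\lesssim n$. With $i_*=\lceil\lambda_*^{-p}\rceil$, Assumption 1 gives

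$$
\mathbb Eh\le\sum_{i\le i_*}\mu_i^p+\lambda_*^{p-1}\sum_{i>i_*}\mu_i\lesssim\log N.
$$

Now use (6), (9) and $\sum_j\langle a_j,u\rangle^2\le A_2^2$. For a constant $c_1$,

$$
\begin{aligned}
\mathbb EW&\le\mathsf{var}\cdot\mathbb Eh+\kappa B^2\,\mathsf{bias}\le c_1^2\,n\,\mathcal E,\\
W&\le(1+2A_2^2)\,\mathsf{var}\cdot h+2\kappa^2B^2\,\mathsf{bias}\le c_1^2\,n^2\mathcal E.
\end{aligned}
$$

Thus $t(u)=\sqrt{W(u)}/(c_1n\sqrt{\mathcal E})$ satisfies $0\le t\le1$ and $\mathbb Et^2\le1/n$.

**One exponential moment.** Taking traces in Assumption 4 gives $\mathbb E[\|\varepsilon\|^{2k}\mid u]\le\frac12(2k)!R^{2k-2}\sigma^2$ for $k\ge2$, and Jensen's inequality then bounds the second moment. So there is a constant $c_2$ with $\mathbb E[(1+\|\varepsilon\|)^{2k}\mid u]\le(2k)!(c_2/2)^{2k}$ for all $k\ge1$. Summing the power series,

$$
\mathbb E\Big[\cosh\frac{1+\|\varepsilon\|}{c_2}\,\Big|\,u\Big]\le2.
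$$

Let $Y=Z/(2c_1c_2n\sqrt{\mathcal E})$, so that $2\|Y\|\le t(u)(1+\|\varepsilon\|)/c_2$. Since $\cosh(tx)-1\le t^2(\cosh x-1)$ for $t\in[0,1]$,

$$
\mathbb E\cosh(2\|Y\|)\le1+\mathbb Et^2\le1+\frac\tau N.
$$

Let $Y_k$ be the value of $Y$ at the $k$-th sample. Lemma 2 and Markov's inequality give

$$
\mathbb P\Big(\Big\|\sum_{k\le N}(Y_k-\mathbb EY)\Big\|>4\tau\Big)\le\frac{e^\tau}{\cosh4\tau}\le\tfrac12e^{-\tau}.
$$

Outside this event, $\|(\hat{\mathbb E}-\mathbb E)Z\|\le8c_1c_2\sqrt{\mathcal E}$. Together with (8) and (10), this proves Theorem 2. ∎

## Appendix C. Proof for the Multilevel Estimator

If $\tau>N$, the zero estimator has squared error $\lesssim1\le\tau(N/\log N)^{-\eta}$. Assume from now on that $\tau\le N$.

**Counting levels.** The sequence $d(x_j)$ is monotone in $j$, so the rows rounded to a given $t_k$ form a block. If $\Delta>0$, then $t_k=((1+\Delta)^k-1)/\Delta$. If $\Delta=0$, then $t_k=k$. The number of grid points in $[0,m]\subseteq[0,\log N]$ is accordingly $O(\log\log N)$ or $O(\log N)$.

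**Bounding the error.** Since $D\ge\alpha$ and $M\ge1$, the penalties (3) satisfy $\lambda_j\ge c_0M^{-1/D}\ge\lambda_*$. The definitions of $d$ and of the grid give

$$
\eta_Kx_j+\eta_L(m-x_j)=\eta m+\Delta\,d(x_j),\qquad|\tilde x_j-x_j|\le1+\Delta\,d(x_j).\tag{11}
$$

Using $\rho_j^{1-\gamma}\asymp e^{x_j-m}$ and $(\beta'+p)/D\le1-\eta_K$, we find

$$
\begin{aligned}
\rho_j^{\gamma'-\gamma}\lambda_j^{\beta-\beta'}&\lesssim\exp\big(-\eta_Kx_j-\eta_L(m-x_j)-\eta_K(\tilde x_j-x_j)\big),\\
M^{-1}\rho_j^{\gamma'-1}\lambda_j^{-\beta'-p}&\lesssim\exp\big(-\eta_Kx_j-\eta_L(m-x_j)+(1-\eta_K)(\tilde x_j-x_j)\big).
\end{aligned}
$$

By (11), both exponents are at most $1-\eta m$. Hence $\mathsf{bias}\lesssim M^{-\eta}$ and $\mathsf{var}\lesssim M^{1-\eta}$. Also $\rho_{J+1}^{\gamma'-\gamma}\lesssim M^{-\eta_L}\le M^{-\eta}$. Theorem 2 now bounds the squared error by a constant times

$$
M^{-\eta}\Big(1+\frac{\tau M\log N}N\Big)
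\le2\Big(\frac{\log N}N\Big)^\eta\max\Big\{1,\frac\tau{\log N}\Big\}\min\{\tau,\log N\}
=2\tau\Big(\frac{\log N}N\Big)^\eta.
$$

This proves Theorem 3. ∎

## Appendix D. Auxiliary Results

### D.1 Concentration Inequalities

**Lemma 1.** *Let $\lambda>0$ and suppose that $\|\mathcal C_\lambda^{-1/2}u\|^2\le\kappa$ almost surely. Then $\mathcal C_\lambda\preceq8\hat{\mathcal C}_\lambda$ with probability at least $1-2\kappa e^{-N/(14\kappa)}$.*

*Proof.* Let $z_k=\mathcal C_\lambda^{-1/2}u_k$ and $S=\mathbb E\,z_k\otimes z_k=\mathcal C\mathcal C_\lambda^{-1}$. Then $0\preceq S\preceq I$ and $\operatorname{tr}S\le\kappa$. Put

$$
G_k=z_k\otimes z_k+I-S,\qquad\bar G=\frac1N\sum_kG_k=\mathcal C_\lambda^{-1/2}\hat{\mathcal C}_\lambda\mathcal C_\lambda^{-1/2}.
$$

We must show that $\bar G\succeq I/8$ with the stated probability. If $\kappa<1/2$, this always holds, because $\bar G\succeq I-S$. Otherwise let $\theta=1/(3\kappa)<1$. Then $0\preceq\theta G_k\preceq I$ and $\mathbb EG_k=I$.

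Draw $k_1,\dots,k_N$ independently and uniformly from $\{1,\dots,N\}$, independently of the data. For a fixed vector $f_0$, define $f_t=(I-\theta G_{k_t})f_{t-1}$. Averaging over the indices alone gives

$$
\mathbb E[f_N\mid\text{data}]=(I-\theta\bar G)^Nf_0.\tag{12}
$$

Since $(I-\theta G_k)^2\preceq I-\theta G_k$,

$$
\|f_t\|^2\le\|f_{t-1}\|^2-\theta\langle f_{t-1},G_{k_t}f_{t-1}\rangle.
$$

Condition on $k_1,\dots,k_{t-1}$, but not on the data. At least $N-t+1$ indices $k$ have not yet been drawn. For each of them, $G_k$ is independent of $f_{t-1}$ and has mean $I$. For the other indices, $G_k\succeq0$. Therefore

$$
\mathbb E\|f_t\|^2\le\Big(1-\theta\,\frac{N-t+1}N\Big)\mathbb E\|f_{t-1}\|^2,
\qquad\text{and so}\qquad\mathbb E\|f_N\|^2\le e^{-\theta N/2}\|f_0\|^2.
$$

Apply Jensen's inequality to (12) and sum over $f_0=S^{1/2}\phi_i$, $i\ge1$. This gives

$$
\mathbb E\big\|(I-\theta\bar G)^NS^{1/2}\big\|_{\rm HS}^2\le\kappa e^{-\theta N/2}.\tag{13}
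$$

Suppose that $\bar G\not\succeq I/8$. Since $\bar G-I$ is compact, $\bar G$ has a unit eigenvector $x$ with eigenvalue below $1/8$. From $\bar G\succeq I-S$ we get $\langle x,Sx\rangle\ge7/8$. Passing to the adjoint, the squared norm in (13) is then at least

$$
\|S^{1/2}(I-\theta\bar G)^Nx\|^2\ge\tfrac78(1-\theta/8)^{2N}\ge\tfrac78e^{-2\theta N/7}.
$$

By Markov's inequality, this has probability at most $\frac87\kappa e^{-3\theta N/14}\le2\kappa e^{-N/(14\kappa)}$. ∎

**Lemma 2.** *Let $Y_1,\dots,Y_N$ be independent copies of an integrable random vector $Y$ in a separable Hilbert space. Then*

$$
\mathbb E\cosh\Big\|\sum_{k\le N}(Y_k-\mathbb EY)\Big\|\le\big(\mathbb E\cosh(2\|Y\|)\big)^N.
$$

*Proof.* The function $F(s)=\cosh\sqrt s$ has nonnegative Taylor coefficients, so it is convex on $[0,\infty)$. Hence $F(s+t)+F(s-t)$ is nondecreasing in $|t|\le s$. Take $s=\|x\|^2+\|y\|^2$, and compare $t=2\langle x,y\rangle$ with $t=2\|x\|\|y\|$. This yields

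$$
\tfrac12\big(\cosh\|x+y\|+\cosh\|x-y\|\big)\le\cosh\|x\|\cosh\|y\|.
$$

Let $Y',Y_1',\dots,Y_N'$ be further independent copies of $Y$. Use Jensen's inequality, and then apply the last display to each symmetric vector $Y_k-Y_k'$ in turn:

$$
\mathbb E\cosh\Big\|\sum_k(Y_k-\mathbb EY)\Big\|\le\mathbb E\cosh\Big\|\sum_k(Y_k-Y_k')\Big\|\le\big(\mathbb E\cosh\|Y-Y'\|\big)^N.
$$

Finally, convexity gives $\cosh\|Y-Y'\|\le\frac12\cosh(2\|Y\|)+\frac12\cosh(2\|Y'\|)$. ∎

### D.2 The Penalties Must Depend on Very Large $\tau$

This example supports Remark 2 and is not used in the proofs above. Take $p<\alpha\le\beta$, $\beta+p<1/2$ and $\eta_K\le\eta_L$. Let $u=\zeta\,\iota^{-(1-\alpha)/(2p)}\phi_\iota$, where $\mathbb P(\iota=i)\propto i^{-\alpha/p}$ and $\zeta$ is independent of $\iota$ and uniform on $[0,1]$. This input law satisfies Assumptions 1 and 2, and $\hat{\mathcal C}$ is diagonal.

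Suppose that a shape depending on $N$ alone satisfied (1) for all admissible models, all $\tau\ge1$ and all large $N$. Write $\lambda=\lambda_1$, and let $c>0$ be a small constant.

First take $\varepsilon=0$ and $\mathcal A_0=c\mu_i^{(\beta-1)/2}\psi_1\otimes\phi_i$, where $i$ is the least index with $\mu_i\le\lambda/2$. With probability at least $1/2$ we have $\langle\phi_i,\hat{\mathcal C}\phi_i\rangle\le\lambda$. The estimator then recovers at most half of the nonzero entry, so its squared error is $\gtrsim\min\{\lambda,1\}^{\beta-\beta'}$. Thus (1) with $\tau=1$ forces $\lambda\le N^{-1/(\beta+p)+o(1)}$.

Next take $\mathcal A_0=0$ and $\varepsilon=\pm c\psi_1$ with an independent fair sign. With probability at least $(c'\sqrt\lambda)^N$, for a constant $c'>0$, every sample has $\iota=1$, $\zeta\in[\sqrt\lambda/2,\sqrt\lambda]$ and a plus sign. The $(1,1)$ entry of the estimator is then at least $c/(4\sqrt\lambda)$. Taking $\tau$ to be a large multiple of $N\log(1/\lambda)$ in (1) gives $1/\lambda\lesssim N^2\log^2(1/\lambda)$. Since $1/(\beta+p)>2$, the two conclusions contradict each other for large $N$.
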